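# How many nodes must be surveyed to estimate a covariance matrix with a network structure?

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider one centred Gaussian vector on a known network with $p$ nodes. Its covariance matrix is well conditioned and is a function of the normalized adjacency matrix. Responses can be collected at only $m$ nodes, which may be chosen adaptively. We determine, up to powers of $\log p$, the minimax risk under normalized Frobenius loss on the least favourable network. For polynomials of order $d$ with $3\log p\le d\le p$, it is $\min(1,dp/m^2)$. For functions of smoothness $s$, it is the smaller of $(\log m)^{-2s}$ and $(m^2/p)^{-2s/(2s+1)}$. On almost every regular network of fixed degree at least three, the risk for smooth functions has the exact order $(\log m)^{-2s}$ until $m$ comes within a logarithmic factor of $\sqrt p$. Planar networks have no such barrier. All upper bounds are attained by nonadaptive designs.

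**Keywords:** *Adaptive sampling, covariance regression network model, minimax risk, random regular graph, survey design.*

**JEL codes:** *C13, C14, C83.*

## 1. INTRODUCTION

A known network makes it possible to estimate a large covariance matrix from a single observation. For example, Lan et al. (2018) modelled the covariance matrix as a polynomial in the adjacency matrix. Marques et al. (2017) and Perraudin and Vandergheynst (2017) studied general functions of this matrix under the name of stationary graph processes. Zhu et al. (2021) introduced the normalized covariance regression network model (nCRNM) and averaged candidate polynomials by a Mallows-type criterion. For a correctly specified model of order $d$ on $p$ nodes, they obtained a squared error of order $(d+1)/p$, and they remarked that a large network is therefore an advantage.

This advantage presumes that all $p$ responses are recorded. Often the links are available from administrative records, while each response requires an interview or a test. We ask what can be learned if only $m$ nodes can be surveyed and the investigator is free to choose them. On a ring, $m$ consecutive nodes form a stationary time series of length $m$, and $p$ plays no role. A simple random sample, by contrast, retains a given pair of nodes with probability about $(m/p)^2$, which reduces the effective sample size from $p$ to $m^2/p$. One might hope that a careful design, such as a snowball sample, always avoids this loss. We show that on some sparse networks no design does.

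Several related sampling problems have been studied. Chepuri and Leus (2017), the closest work to ours, gave rank conditions under which the covariance matrix of $m$ nodes determines that of the whole network, and proposed designs for use with repeated observations. Their conditions can hold with $m$ of order $\sqrt d$. Eldar et al. (2020) analysed the trade-off between entries and replications for Toeplitz matrices. Lounici (2014) treated covariance estimation with randomly missing entries, Zhou et al. (2017) estimated a spatial autocorrelation parameter from sampled nodes, and Chen et al. (2016) compared designs for recovering the mean of a graph signal. In a different problem, the graph itself is unknown and its eigenvalues are approximated from random walks. The cost is then exponential in the inverse accuracy; see Cohen-Steiner et al. (2018), Jin et al. (2023) and Peng et al. (2026). Those lower bounds rest on hiding the graph and do not apply here. We are not aware of earlier minimax rates over sampling designs for network covariance models of growing or infinite order.

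We obtain such rates for Gaussian responses with well-conditioned covariance matrices. Two nonadaptive designs give upper bounds on every network: simple random sampling, and sampling the endpoints of short random walks. We prove that the better of the two is optimal in the worst case, up to logarithmic factors, even among adaptive designs. On almost every regular network of fixed degree at least three, the risk for a smooth covariance function decreases only logarithmically until about $\sqrt p$ nodes have been surveyed. The lower bounds have two main ingredients. One is a general inequality limiting what adaptive sampling can reveal about a Gaussian covariance matrix. The other is a construction of sparse networks that carry many orthogonal covariance perturbations with uniformly small entries.

Section 2 describes the model, the designs and the estimators. Section 3 treats smooth covariance functions, and Section 4 treats correctly specified models of finite order. Section 5 allows several independent observations, and Section 6 concludes. All proofs are in the Appendix.

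## 2. MODEL SET-UP AND ESTIMATION

### 2.1. Covariance models

A network $G$ is a simple undirected graph on $p$ nodes, none of them isolated. Its normalized adjacency matrix $\mathbf A$ has $(i,j)$ entry $\{\deg(i)\deg(j)\}^{-1/2}$ if $i$ and $j$ are linked, and zero otherwise. The eigenvalues of $\mathbf A$ lie in $[-1,1]$. Throughout, $G$ is known and
$$\mathbf Y=(Y_1,\dots,Y_p)^\top\sim N(\mathbf 0,\Sigma).$$

We use two parameter spaces. The first is the nCRNM of order $d$,
$$\mathcal P_d(G)=\Big\{\Sigma=\sum_{k=0}^d\beta_k\mathbf A^k:\ \text{all eigenvalues of }\Sigma\text{ lie in }[1/2,2]\Big\}.$$
The second allows the finite-order models to be approximations only. For $s>0$, let $\mathcal F_s$ be the set of functions $f:[-1,1]\to[1/2,2]$ such that
$$\min_{\deg g\le d}\|f-g\|_\infty\le (d+1)^{-s}\qquad\text{for all }d\ge0,$$
where $g$ ranges over polynomials and $\|\cdot\|_\infty$ is the supremum norm on $[-1,1]$. Define
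$$\mathcal C_s(G)=\{f(\mathbf A):f\in\mathcal F_s\}.$$
For noninteger $s$, the approximation requirement amounts, up to constants, to Hölder smoothness of order $s$ of $f(\cos\theta)$. On a ring, this function is the spectral density.

### 2.2. Sampling designs and risk

Let $2\le m\le p$. A design with budget $m$ chooses nodes $i_1,\dots,i_m$ in turn and observes their responses. Each choice may depend on $G$, on the earlier responses and on independent randomization. The design is nonadaptive if the choices do not depend on the responses. The loss and the minimax risk over a parameter space $\mathcal C$ are
$$\mathcal L(\widehat\Sigma)=p^{-1}\|\widehat\Sigma-\Sigma\|_F^2,\qquad R(m,\mathcal C)=\inf\ \sup_{\Sigma\in\mathcal C}E\,\mathcal L(\widehat\Sigma),$$
where the infimum is over all designs with budget $m$ and all estimators.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $|\mathbf H|_{\max}$ for the largest absolute entry of a matrix $\mathbf H$. The Chebyshev polynomials of the first and second kinds are $T_k$ and $U_k$. The positive constants $c$ and $C$ may change from line to line. They depend at most on $s$ and, for regular networks, on the degree. The same applies to the threshold implicit in "large $p$".

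### 2.3. Two estimators

*Simple random sampling.* With complete data, the least squares estimator of Zhu et al. (2021) is the Frobenius projection of $\mathbf Y\mathbf Y^\top$ onto the span of $\mathbf I,\mathbf A,\dots,\mathbf A^d$. Let $\{\mathbf H_k\}$ be an orthonormal basis of this span. Draw $i_1,\dots,i_m$ independently and uniformly, and use the inverse probability weighted version
$$\widehat\Sigma_d=\sum_k\widehat\gamma(\mathbf H_k)\mathbf H_k,\qquad \widehat\gamma(\mathbf H)=\frac{p^2}{m(m-1)}\sum_{a\ne b}H_{i_ai_b}Y_{i_a}Y_{i_b}.\tag{2.1}$$

*Random walk sampling.* This design adapts the moment method of Cohen-Steiner et al. (2018). Put $m_0=\lfloor m/2\rfloor$. Independently for $a=1,\dots,m_0$, draw a uniform node $i_a$ and a uniform length $k_a\in\{0,\dots,d\}$. Let $j_a$ be the endpoint of a simple random walk of $k_a$ steps from $i_a$. Survey $i_a$ and $j_a$, and estimate $\mu_k=p^{-1}\operatorname{trace}(\Sigma\mathbf A^k)$ by
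$$\widehat\mu_k=\frac{d+1}{m_0}\sum_{a:\,k_a=k}\Big\{\frac{\deg(i_a)}{\deg(j_a)}\Big\}^{1/2}Y_{i_a}Y_{j_a}.$$
Expanding $T_k$ in monomials gives estimators $\widehat t_k$ of $t_k=p^{-1}\operatorname{trace}\{\Sigma T_k(\mathbf A)\}$. We estimate $\Sigma$ by $\widehat g(\mathbf A)$, where $\widehat g$ minimizes
$$p^{-1}\operatorname{trace}\{g(\mathbf A)^2\}-2\sum_{k=0}^dg_k\widehat t_k\quad\text{over }g=\sum_{k=0}^dg_kT_k\text{ with }\|g\|_\infty\le3.\tag{2.2}$$

In both cases, we finally truncate the eigenvalues of the estimator to $[1/2,2]$. This is a projection onto a convex set containing $\Sigma$. It therefore ensures positive-definiteness without increasing the loss, and it bounds the loss by $9/4$.

## 3. MINIMAX RATES FOR SMOOTH COVARIANCE FUNCTIONS

Define
$$\varphi_s(m,p)=\min\big\{(\log m)^{-2s},\ (m^2/p)^{-2s/(2s+1)}\big\}.$$

### 3.1. An upper bound for arbitrary networks

**THEOREM 3.1** *For every network $G$ and every $2\le m\le p$,*
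$$R\{m,\mathcal C_s(G)\}\le C\varphi_s(m,p).$$

Random walk sampling attains the first term of $\varphi_s$, and simple random sampling attains the second. No condition on the degrees is needed, because the normalization of $\mathbf A$ gives the weights in $\widehat\mu_k$ a second moment of one. The proof of Theorem 3.1 is in Appendix A.1.

### 3.2. Lower bounds for arbitrary designs

Fix $\Delta\ge3$, and put $q=\Delta-1$ and $\rho=2\sqrt q/\Delta$. A walk is nonbacktracking if it never immediately reverses a step. We use the following conditions on a $\Delta$-regular network with $N$ nodes.

**CONDITION (C.1)** *Apart from a simple eigenvalue equal to one, all eigenvalues of the normalized adjacency matrix have modulus at most $\rho(1+N^{-1/2})$.*

**CONDITION (C.2)** *For $1\le k\le\log_qN$, any two nodes, not necessarily distinct, are joined by at most $C_\Delta k^{16}$ nonbacktracking walks of length at most $k$.*

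**LEMMA 3.1** *For a suitable constant $C_\Delta$, the proportion of $\Delta$-regular networks on $N$ labelled nodes that satisfy Conditions (C.1) and (C.2) tends to one as $N\to\infty$ with $\Delta N$ even.*

**REMARK 3.1** We fix this value of $C_\Delta$, and "almost every" refers to the proportion in Lemma 3.1. The statement about Condition (C.1) is due to Huang et al. (2024). Condition (C.2) ensures that certain Chebyshev polynomials in $\mathbf A$ have small entries. Brooks and Lindenstrauss (2013) used decay of this kind to study eigenvectors. The proof of Lemma 3.1 is in Appendix A.2.

The next lemma does not involve a network. It shows that adaptivity costs at most a logarithmic factor in the usual bound on the Kullback–Leibler divergence. We write $\Sigma_{SS}$ for the submatrix of $\Sigma$ indexed by $S$.

**LEMMA 3.2** *Let $\Sigma$ and $\Sigma'$ be $p\times p$ covariance matrices with eigenvalues in $[1/2,2]$. Consider a design that selects $m$ distinct nodes, and suppose that $\|\Sigma_{SS}-\Sigma'_{SS}\|_F\le\eta$ for every set $S$ that it can select. Then the laws $P$ and $P'$ of the data satisfy*
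$$\mathrm{KL}(P,P')\le C\eta^2\min(m,\log p).$$

The proof of Lemma 3.2 is in Appendix A.3. We can now state the first lower bound.

**THEOREM 3.2** *Let $p$ be large, and let $G$ be a $\Delta$-regular network on $p$ nodes satisfying Conditions (C.1) and (C.2). Then, for all $2\le m\le p$,*
$$R\{m,\mathcal C_s(G)\}\ge c\min\Big\{(\log m)^{-2s},\ \frac{p}{m^2(\log p)^{33}}\Big\}.$$
*In particular, $R\{m,\mathcal C_s(G)\}\asymp(\log m)^{-2s}$ whenever $m^2\le p/(\log p)^{33}$.*

Take $m=p^\alpha$ on such a network. Theorems 3.1 and 3.2 show that the risk has order $(\log p)^{-2s}$ if $0<\alpha<1/2$, and decreases as a power of $p$ if $\alpha>1/2$. The proof of Theorem 3.2 is in Appendix A.4. The next theorem shows that the exponent in Theorem 3.1 cannot be improved above the threshold.

**THEOREM 3.3** *Let $p$ be large, let $m\le p$ satisfy $m^2\ge p$, and put $K=\max(33,2s+2)$. There is a network $G$ on $p$ nodes, with degrees at most four, such that*
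$$R\{m,\mathcal C_s(G)\}\ge c\,(m^2/p)^{-2s/(2s+1)}(\log p)^{-K}.$$

The network depends on $m$ and $s$. It is obtained by replacing each link of a regular network with a long path. The proof of Theorem 3.3 is in Appendix A.5. Together, Theorems 3.1–3.3 and Lemma 3.1 give, for large $p$ and all $2\le m\le p$,
$$c\,\varphi_s(m,p)(\log p)^{-K}\le\max_GR\{m,\mathcal C_s(G)\}\le C\varphi_s(m,p).$$

### 3.3. Planar networks

The barrier at $\sqrt p$ disappears when the network can be cut into small pieces by deleting few nodes.

**THEOREM 3.4** *For every planar network $G$ and every $2\le m\le p$, a nonadaptive design gives*
$$R\{m,\mathcal C_s(G)\}\le Cm^{-s/(4s+3)}.$$

We do not claim that this exponent is optimal. The theorem covers all trees, including those whose neighbourhoods grow exponentially, so such growth alone does not cause the barrier. The proof of Theorem 3.4 is in Appendix A.6.

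## 4. MINIMAX RATES WITH CORRECTLY SPECIFIED MODELS

We now suppose that the nCRNM of order $d$ is correct.

**THEOREM 4.1** *For every network $G$, every $d\ge0$ and every $2\le m\le p$, simple random sampling gives*
$$R\{m,\mathcal P_d(G)\}\le104\min\{1,(d+1)p/m^2\}.$$

**THEOREM 4.2** *Let $p$ be large and $2\le m\le p$.*

*(a) If $G$ is $\Delta$-regular and satisfies Conditions (C.1) and (C.2), and if $d\ge\log_qp+2$, then*
$$R\{m,\mathcal P_d(G)\}\ge c\min\big[1,\ p/\{m^2(\log p)^{33}\}\big].$$

*(b) If $3\log p\le d\le p$, there is a network $G$ on $p$ nodes, with degrees at most four and not depending on $m$, such that*
$$R\{m,\mathcal P_d(G)\}\ge c\min(1,dp/m^2)(\log p)^{-34}.$$

**REMARK 4.1** At $m=p$, Theorem 4.1 gives the order $(d+1)/p$ found by Zhu et al. (2021). Part (b) of Theorem 4.2 shows that, in the worst case and up to logarithms, the sample size $p$ must be replaced by $m^2/p$. Part (a) applies already to $d=\lceil\log_qp\rceil+2$. This model has only $O(\log p)$ coefficients. Nevertheless, on almost every regular network, uniformly consistent estimation is impossible if $m^2\le p/(\log p)^{33}$. It is possible if $m^2/(p\log p)\to\infty$.

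The proof of Theorem 4.1 is in Appendix A.1, and that of Theorem 4.2 is in Appendices A.4 and A.5.

## 5. EXTENSIONS WITH $n\ge2$

Suppose that there are $n$ independent copies of $\mathbf Y$, each of which can be surveyed at $m$ nodes. The nodes may differ between copies, and the responses may be collected adaptively in any order.

**COROLLARY 5.1** *If $n\le p^s$, then Theorems 3.1–3.3 hold with $\log m$ replaced by $\log(nm)$ and $m^2$ replaced by $nm^2$ throughout.*

Thus, in the polynomial regime, doubling the number of nodes per copy has the same effect on the worst-case rate as quadrupling the number of copies. The proof of Corollary 5.1 is in Appendix A.7.

## 6. CONCLUDING REMARKS

We have determined, up to logarithmic factors, the worst-case cost of estimating a Gaussian network covariance matrix from a subset of nodes. A large network helps when all responses are recorded, but it can hurt when the budget is fixed. Above $\sqrt p$ nodes, neither knowledge of the network nor adaptive selection improves on simple random sampling by more than logarithmic factors in the worst case.

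We have not optimized the powers of $\log p$. For smooth functions on a typical regular network with $m\gg\sqrt p$, our bounds leave the risk between $p/m^2$ and $(p/m^2)^{2s/(2s+1)}$, up to logarithms. Our lower bounds do not cover Erdős–Rényi networks. Finally, the order in (2.1) is chosen with knowledge of $s$, and a model averaging criterion that removes this requirement would be useful.

## APPENDIX

Let $\mathbf D$ be the diagonal matrix of degrees. Then $\mathbf W=\mathbf D^{-1/2}\mathbf A\mathbf D^{1/2}$ is the transition matrix of the simple random walk.

### A.1. Proofs of Theorems 3.1 and 4.1

We use two Gaussian facts. First, $E(Z_1^2Z_2^2)\le3E(Z_1^2)E(Z_2^2)$ for centred jointly normal variables. Second, $\operatorname{var}(\mathbf Y^\top\mathbf H\mathbf Y)\le8\|\mathbf H\|_F^2$ for symmetric $\mathbf H$, because $\|\Sigma\|\le2$.

*Simple random sampling.* Let $\mathbf H$ be symmetric with $\|\mathbf H\|_F=1$. Given $\mathbf Y$, $\widehat\gamma(\mathbf H)$ is a U-statistic with mean $\mathbf Y^\top\mathbf H\mathbf Y$. Hoeffding's variance formula bounds its conditional variance by
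$$\frac{4p}{m}\sum_iY_i^2(\mathbf H\mathbf Y)_i^2+\frac{2p^2}{m(m-1)}\sum_{i,j}H_{ij}^2Y_i^2Y_j^2.$$
Each sum has expectation at most 12. Hence $\widehat\gamma(\mathbf H)$ is unbiased for $\operatorname{trace}(\mathbf H\Sigma)$, with variance at most $8+48p/m+48p^2/m^2\le104p^2/m^2$. By orthogonality,
$$E\,\mathcal L(\widehat\Sigma_d)\le\min_{\deg g\le d}\mathcal L\{g(\mathbf A)\}+104(d+1)p/m^2.$$
Together with the bound $9/4$ on the loss, this proves Theorem 4.1. On $\mathcal C_s(G)$, the first term is at most $(d+1)^{-2s}$. Taking $d+1=\lceil(m^2/p)^{1/(2s+1)}\rceil$ gives the second term of $\varphi_s$ when $m^2\ge p$. When $m^2<p$, that term exceeds one and the bound $9/4$ suffices.

*Random walk sampling.* Let $\Sigma=f(\mathbf A)$ with $f\in\mathcal F_s$, and let $g^*$ be the best uniform approximation of $f$ of degree at most $d$. It is feasible in (2.2). Up to a constant, the criterion in (2.2) equals $\mathcal L\{g(\mathbf A)\}-2\sum_kg_k(\widehat t_k-t_k)$. Parseval's identity gives $\sum_k(\widehat g_k-g_k^*)^2\le2\|\widehat g-g^*\|_\infty^2\le72$. Comparing $\widehat g$ with $g^*$, we obtain
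$$\mathcal L\{\widehat g(\mathbf A)\}\le(d+1)^{-2s}+17\Big\{\sum_{k=0}^d(\widehat t_k-t_k)^2\Big\}^{1/2}.\tag{A.1}$$

Since $\mathbf A^k=\mathbf D^{1/2}\mathbf W^k\mathbf D^{-1/2}$, we have $E(\widehat\mu_k\mid\mathbf Y)=p^{-1}\mathbf Y^\top\mathbf A^k\mathbf Y$. Reversibility gives
$$p^{-1}\sum_{i,j}(\mathbf W^k)_{ij}\frac{\deg(i)}{\deg(j)}=p^{-1}\sum_{i,j}(\mathbf W^k)_{ji}=1.$$
Thus $\widehat\mu_k$ is unbiased, with variance at most $12(d+1)/m_0+8/p\le44(d+1)/m$. By the Chebyshev recursion, the absolute values of the monomial coefficients of $T_k$ sum to at most $3^k$. The last term of (A.1) therefore has expectation at most $C3^d\{(d+1)/m\}^{1/2}$. Taking $d=\lfloor(\log_3m)/4\rfloor$ bounds the risk by $C(\log m)^{-2s}$. ∎

### A.2. Proof of Lemma 3.1

Theorem 1.1 of Huang et al. (2024) implies that, with probability tending to one, all adjacency eigenvalues of a uniform random $\Delta$-regular graph other than the largest have modulus at most $\sqrt q\,(2+N^{-2/3+o(1)})$. This gives Condition (C.1).

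For Condition (C.2), pair $\Delta N$ half-edges uniformly at random. The result is a simple graph with probability bounded away from zero, and it is then uniformly distributed (Bollobás, 1980). It suffices to work with this model.

Start from one or two roots and reveal, in breadth-first order, all edges at nodes whose distance from the roots is less than $h$. At most $M=Cq^h$ edges are revealed. Call an edge a collision if it leads to a node already seen. The other edges form one tree of depth at most $h$ for each root. When $M=o(N)$, each edge is a collision with conditional probability at most $CM/N$. Hence
$$\Pr(\text{at least }j\text{ collisions})\le(CM^2/N)^j/j!.\tag{A.2}$$

First take one root, $h=h_0=\lfloor(\log_qN)/5\rfloor$ and $j=2$, as in Lubetzky and Sly (2010). The bound is $O(N^{-6/5})$, so with probability tending to one every root has at most one collision. A nonbacktracking walk of length at most $k\le h_0$ from the root follows the tree between crossings of the collision edge, and it always crosses that edge in the same direction. It is determined by its endpoint and its signed number of crossings. There are thus at most $2k+1$ such walks to any node.

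Next take roots $v$ and $w$, $h=\lceil(\log_qN)/2\rceil$ and $j=\lceil\log N\rceil$. The bound (A.2) is $C^j/j!=o(N^{-2})$, so with probability tending to one every pair has at most $\log N$ collisions. A walk from $v$ to $w$ of length at most $\log_qN$ uses only revealed edges. If it is nonbacktracking, it consists of collision edges and tree paths joining their endpoints or the roots. It can therefore visit only the roots, the endpoints of collisions and their ancestors. These are at most $C(\log N)^2$ nodes.

Cut the walk into six pieces of length at most $h_0$. Choosing the five cutting nodes and then the pieces, we find at most
$$\{C(\log N)^2\}^5(2h_0+1)^6\le C(\log N)^{16}$$
walks. For $k>h_0$, this is at most $Ck^{16}$. ∎

### A.3. Proof of Lemma 3.2

We may assume that $\eta>0$ and, by conditioning on the randomization, that the design is deterministic.

For a fixed list $S=(i_1,\dots,i_m)$, let $\xi_t$ be the standardized residual of $Y_{i_t}$ given $Y_{i_1},\dots,Y_{i_{t-1}}$, computed under $\Sigma$. For every node $i$, put $b_{it}=\operatorname{cov}_\Sigma(Y_i,\xi_t)$. This number depends only on $i$ and $i_1,\dots,i_t$. The matrix $\mathbf B=(b_{i_ut})_{u,t}$ is the lower triangular Cholesky factor of $\Sigma_{SS}$, and $\mathbf Y_S=\mathbf B\boldsymbol\xi$. Define $b'_{it}$, $\mathbf B'$ and $\boldsymbol\xi'$ in the same way from $\Sigma'$.

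Now evaluate these quantities at the list chosen by the design. The responses have density at $\mathbf y$ equal to the $N(\mathbf 0,\Sigma_{SS})$ density with $S=S(\mathbf y)$, and $i_t$ is determined by the first $t-1$ responses. Hence, under $P$, each $\xi_t$ is standard normal and independent of the past, while $b_{it}$ and $b'_{it}$ are determined by the past.

We have $\xi'_t=\tau_t\xi_t+\zeta_t$, where $\tau_t=B_{tt}/B'_{tt}\in[1/2,2]$ and $\zeta_t$ are determined by the past. Also, $\boldsymbol\xi'-\boldsymbol\xi=\mathbf B'^{-1}(\mathbf B-\mathbf B')\boldsymbol\xi$. Therefore
$$\mathrm{KL}(P,P')=\frac12\sum_tE(\zeta_t^2+\tau_t^2-1-2\log\tau_t)\le CE\|\boldsymbol\xi'-\boldsymbol\xi\|^2\le CE\|(\mathbf B-\mathbf B')\boldsymbol\xi\|^2.\tag{A.3}$$

We next use a standard perturbation argument (Sun, 1991). Let $\mathbf B_u$ be the Cholesky factor of $\Sigma_u=(1-u)\Sigma_{SS}+u\Sigma'_{SS}$, and let a dot denote differentiation in $u$. The matrix $\mathbf X=\mathbf B_u^{-1}\dot{\mathbf B}_u$ is lower triangular and satisfies $\mathbf X+\mathbf X^\top=\mathbf B_u^{-1}\dot\Sigma_u\mathbf B_u^{-\top}$. Hence $\sqrt2\|\mathbf X\|_F\le2\eta$ and $\|\dot{\mathbf B}_u\|_F\le2\eta$. Integration gives
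$$\|\mathbf B-\mathbf B'\|_F\le2\eta.$$
Since $E\|\boldsymbol\xi\|^2=m$, the right side of (A.3) is at most $C\eta^2m$.

For the logarithmic bound, put $M_i=\sum_t(b_{it}-b'_{it})\xi_t$ and $v_i=\sum_t(b_{it}-b'_{it})^2$. Then
$$\|(\mathbf B-\mathbf B')\boldsymbol\xi\|^2=\sum_{i\in S}M_i^2,\qquad\sum_{i\in S}v_i\le4\eta^2.$$
For each fixed node $i$ and each real $\lambda$, successive conditioning gives $E\exp(\lambda M_i-\lambda^2v_i/2)=1$. Following the method of mixtures (de la Peña et al., 2004), integrate over $\lambda\sim N(0,1/a)$ with $a=\eta^2/m$. This gives $E(Z_i)=1$, where
$$Z_i=(1+v_i/a)^{-1/2}\exp\big[M_i^2/\{2(a+v_i)\}\big].$$
Let $Q=\log(1+\sum_{i=1}^pZ_i)$. By Jensen's inequality, $E(Q)\le\log(1+p)$. For $i\in S$, we have $v_i/a\le4m$, and so
$$M_i^2\le(a+v_i)\{2Q+\log(1+4m)\}.$$
Summing over $S$ gives $\sum_{i\in S}M_i^2\le5\eta^2\{2Q+\log(1+4m)\}$. The expectation is at most $C\eta^2\log p$. ∎

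### A.4. Proofs of Theorems 3.2 and 4.2(a)

We record two standard tools. The first is Assouad's lemma (Tsybakov, 2009, Theorem 2.12). Suppose that the matrices $\Sigma_\omega\in\mathcal C$, $\omega\in\{0,1\}^J$, satisfy
$$p^{-1}\|\Sigma_\omega-\Sigma_{\omega'}\|_F^2\ge\gamma\|\omega-\omega'\|_1/J.\tag{A.4}$$
Suppose also that, for every design, the Kullback–Leibler divergence is at most $1/2$ whenever $\|\omega-\omega'\|_1=1$. Then $R(m,\mathcal C)\ge\gamma/16$. It suffices to consider designs with $m$ distinct nodes, because a repeated node gives no new information.

For the second tool, put $\sigma=\lceil s\rceil$. Suppose that $h(\cos\theta)$ is $\sigma$ times continuously differentiable, that $\|h\|_\infty\le1$, and that the $\sigma$th derivative in $\theta$ is bounded by $\Lambda^\sigma$ with $\Lambda\ge1$. By Jackson's theorem, the error of the best approximation of $h$ of degree $d$ is at most
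$$\min\big[1,\ C\{\Lambda/(d+1)\}^\sigma\big]\le C\Lambda^s(d+1)^{-s}.$$
Consequently,
$$1+\delta h\in\mathcal F_s\qquad\text{for }0\le\delta\le c\Lambda^{-s}.\tag{A.5}$$

We treat the two parameter spaces together. For $\mathcal P_d$, put $\chi(y)=1$. For $\mathcal C_s$, put $\chi(y)=\{\max(1-y^2,0)\}^{\sigma+1}$. In either case, define
$$\psi_k(x)=\chi(x/\rho)T_k(x/\rho),\qquad\Psi_k(x)=(1-x^2)\psi_k(x).$$

**LEMMA A.1** *Let $N$ be large, and let $\mathbf A_0$ be the normalized adjacency matrix of a $\Delta$-regular network on $N$ nodes satisfying Conditions (C.1) and (C.2). For every integer $3\le k^*\le\log_qN$, there is a $k\in\{k^*-1,k^*\}$ such that*
$$|\psi_k(\mathbf A_0)|_{\max}+|\Psi_k(\mathbf A_0)|_{\max}\le Ck^{16}q^{-k/2},\qquad\|\Psi_k(\mathbf A_0)\|\le C,\qquad\|\Psi_k(\mathbf A_0)\|_F^2\ge cN.$$
*In the case of $\mathcal C_s$, the derivatives of $\Psi_k$ of orders $j=0,\dots,\sigma$ are continuous and bounded by $Ck^j$.*

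*Proof.* Let $\mathbf N_j$ be the matrix counting nonbacktracking walks of length $j$. By Proposition 1.4.5 of Davidoff et al. (2003),
$$U_j(\mathbf A_0/\rho)=q^{-j/2}\sum_{0\le l\le j/2}\mathbf N_{j-2l}.$$
Since $2T_k=U_k-U_{k-2}$, Condition (C.2) gives $|T_k(\mathbf A_0/\rho)|_{\max}\le Ck^{16}q^{-k/2}$. The matrix $\mathbf A_0$ is stochastic, so multiplication by a fixed polynomial in $\mathbf A_0$ changes only the constant. This proves the first bound when $\chi=1$, and also when $\chi$ is replaced by $(1-y^2)^{\sigma+1}$.

Truncating the latter function removes the contributions of the eigenvalues $x$ for which $y=x/\rho$ has $|y|>1$. For $x=1$, the eigenvector is constant and $T_k(1/\rho)=(q^{k/2}+q^{-k/2})/2$. Its contribution to each entry is at most $Cq^{k/2}/N\le Cq^{-k/2}$. For every other eigenvalue, Condition (C.1) gives $|T_k(y)|\le\cosh(CkN^{-1/4})\le2$. Those with $|y|>1$ therefore contribute a matrix of operator norm at most $CN^{-(\sigma+1)/2}\le Cq^{-k/2}$. This proves the first bound. The second follows from the same estimate of $|T_k(y)|$ and from $\Psi_k(1)=0$.

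The average of $y^2$ over all eigenvalues is $1/(\Delta\rho^2)=\Delta/(4q)\le3/8$. Hence at least $N/4$ eigenvalues have $y^2\le1/2$. The identity
$$T_k^2+T_{k-1}^2-2yT_kT_{k-1}=1-y^2$$
shows that $\Psi_{k^*}^2+\Psi_{k^*-1}^2\ge c$ at each of them. The third bound therefore holds for one of the two values of $k$.

Finally, differentiating $\cos(k\arccos y)$ gives $|T_k^{(j)}(y)|\le Ck^j(1-y^2)^{-j}$ on $(-1,1)$. In the case of $\mathcal C_s$, the $j$th derivative of $\chi T_k$ is thus bounded there by $Ck^j(1-y^2)^{\sigma+1-j}$. This vanishes at $y=\pm1$ for $j\le\sigma$, which proves the last statement. ∎

*Proof of Theorem 3.2.* Apply Lemma A.1 with $N=p$ and
$$k^*=\min\{\lceil4\log_qm\rceil+3,\ \lfloor\log_qp\rfloor\}.$$
Take $\Sigma_0=\mathbf I$ and $\Sigma_1=\mathbf I+\delta\Psi_k(\mathbf A)$, where
$$\delta^2=c_0\min\big[k^{-2s},\ p/\{m^2(\log p)^{33}\}\big]$$
and $c_0$ is a small constant. By (A.5), both matrices belong to $\mathcal C_s(G)$. Lemma 3.2 with $\eta=m|\Sigma_1-\Sigma_0|_{\max}$ gives
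$$\mathrm{KL}\le C\delta^2m^2k^{32}q^{-k}\min(m,\log p).\tag{A.6}$$
If $k^*$ equals the first term in its definition, then $k^{32}q^{-k}\le Cq^{-3k/4}\le Cm^{-3}$, and (A.6) is at most $C\delta^2$. Otherwise, (A.6) is at most $C\delta^2m^2(\log p)^{33}/p$. In both cases it is at most $1/2$ for small $c_0$.

Condition (A.4) holds with $J=1$ and $\gamma=c\delta^2$. Since $k\le C\log m$, the lower bound follows. The statement about the exact order follows by combining it with Theorem 3.1. ∎

*Proof of Theorem 4.2(a).* Use the same argument with $\chi=1$, $k^*=\lfloor\log_qp\rfloor$ and $\delta^2=c_0\min[1,p/\{m^2(\log p)^{33}\}]$. The polynomial $\Psi_k$ has degree $k+2\le d$, and $\|\Psi_k(\mathbf A)\|\le C$. Hence $\Sigma_1\in\mathcal P_d(G)$ for small $c_0$. ∎

### A.5. Proofs of Theorems 3.3 and 4.2(b)

Let $G_0$ be a 4-regular network on $N$ nodes, with normalized adjacency matrix $\mathbf A_0$. Let $J\ge1$ and $L=2J$. Replace every link of $G_0$ by a path of $L$ links. The resulting network has $N(2L-1)$ nodes, and we call the nodes of $G_0$ its junctions. The relation between the two spectra is classical; see von Below (1985) for its continuous counterpart. What we need in addition is the entrywise bound in part (a) below.

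**LEMMA A.2** *Let $\mathbf A$ be the normalized adjacency matrix of the subdivided network. Let $\psi$ be any function on $[-1,1]$, and put $\Psi(x)=(1-x^2)\psi(x)$. For $g=\sum_{t<J}g_tT_t$, define $F(x)=\Psi\{T_L(x)\}g(x)$. Then:*

*(a) $|F(\mathbf A)|_{\max}\le C|\psi(\mathbf A_0)|_{\max}\max_t|g_t|$;*

*(b) $\|F(\mathbf A)\|_F^2\ge L\|\Psi(\mathbf A_0)\|_F^2\,\pi^{-1}\int_0^\pi g(\cos\theta)^2\,d\theta$;*

*(c) $\|F(\mathbf A)\|\le\|\Psi(\mathbf A_0)\|\,\|g\|_\infty$.*

*Proof.* Fix a junction $v$. For $0\le t\le L$, let the row vector $\mathbf e_t$ be the distribution of the node reached after $t$ steps along a path chosen uniformly from the four that leave $v$. Then $\mathbf e_1=\mathbf e_0\mathbf W$ and $2\mathbf e_t\mathbf W=\mathbf e_{t-1}+\mathbf e_{t+1}$ for $1\le t<L$. Hence $\mathbf e_t$ is row $v$ of $T_t(\mathbf W)$.

Let $\Pi$ denote restriction to the junctions. We have shown that $\Pi T_L(\mathbf W)=\mathbf A_0\Pi$, and that $\Pi T_t(\mathbf W)\Pi^\top=\mathbf 0$ for $0<t<L$. For $t>L$, we have $T_t=2T_LT_{t-L}-T_{|t-2L|}$. By induction, the second identity extends to every $t$ not divisible by $L$. Moreover, $T_{jL}=T_j\circ T_L$, and $\psi$ agrees with a polynomial on the finitely many eigenvalues involved. All junctions have the same degree, so we may replace $\mathbf W$ by $\mathbf A$ between $\Pi$ and $\Pi^\top$. This gives
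$$\Pi\,\psi\{T_L(\mathbf A)\}T_t(\mathbf A)\,\Pi^\top=\begin{cases}\psi(\mathbf A_0)T_{t/L}(\mathbf A_0),&L\text{ divides }t,\\ \mathbf 0,&\text{otherwise.}\end{cases}\tag{A.7}$$

Now let $\mathbf Wu=(\cos\theta)u$, and let $i$ be the node $j$ steps from $v$ on the path between junctions $v$ and $w$. Solving the second-order recursion along this path gives
$$\sin(L\theta)\,u(i)=\sin\{(L-j)\theta\}\,u(v)+\sin(j\theta)\,u(w).\tag{A.8}$$

(a) Choose eigenvectors $u$ such that the vectors $\mathbf D^{1/2}u$ form an orthonormal basis. Then
$$F(\mathbf A)_{ii'}=\{\deg(i)\deg(i')\}^{1/2}\sum_u\psi(\cos L\theta)\,g(\cos\theta)\sin^2(L\theta)\,u(i)u(i').$$
Apply (A.8) at $i$ and at $i'$. The right side becomes $\{\deg(i)\deg(i')\}^{1/2}/4$ times a sum of four terms. Each term is an entry, indexed by two junctions, of a matrix $\psi\{T_L(\mathbf A)\}\tilde g(\mathbf A)$, where
$$\tilde g(\cos\theta)=g(\cos\theta)\sin(a\theta)\sin(b\theta)$$
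for some integers $0\le a,b\le L$. The polynomial $\tilde g=g(T_{|a-b|}-T_{a+b})/2$ has degree less than $3L$, and its Chebyshev coefficients are bounded by $C\max_t|g_t|$. By (A.7), only the coefficients of $T_0$, $T_L$ and $T_{2L}$ contribute. Since $|\psi(\mathbf A_0)T_j(\mathbf A_0)|_{\max}\le3|\psi(\mathbf A_0)|_{\max}$ for $j\le2$, part (a) follows.

(b) Take an eigenvector of $\mathbf A_0$ with eigenvalue $\cos\phi\in(-1,1)$, and let $\theta_l=(\phi+2\pi l)/L$ for $l=0,\dots,L-1$. For each $\theta=\theta_l$, extend the eigenvector along the paths by (A.8). The eigenvalue equation holds inside the paths. It also holds at the junctions, because
$$\sin\{(L-1)\theta\}+\sin\theta\cos(L\theta)=\cos\theta\sin(L\theta).$$
The numbers $\cos\theta_l$ are the $L$ distinct roots of $T_L(x)=\cos\phi$. Each is therefore an eigenvalue of $\mathbf A$, with multiplicity at least that of $\cos\phi$ for $\mathbf A_0$. The trigonometric polynomial $g(\cos\theta)^2$ has degree less than $L$, so its average over the $\theta_l$ equals its average over the circle. Summing over the eigenvalues of $\mathbf A_0$ and using $\Psi(\pm1)=0$ proves part (b).

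(c) If $\Pi u\ne\mathbf 0$, then $\cos(L\theta)$ is an eigenvalue of $\mathbf A_0$, since $\Pi T_L(\mathbf W)=\mathbf A_0\Pi$. If $\Pi u=\mathbf 0$, then (A.8) forces $\sin(L\theta)=0$, and hence $F(\cos\theta)=0$. ∎

*Construction of the alternatives.* Let $J=o(p)$, to be chosen below. Let $N$ be the largest integer with the parity of $p$ such that $N(2L-1)\le p$. Then $N\to\infty$ and $NJ\asymp p$. By Lemma 3.1, we can choose $G_0$ to satisfy Conditions (C.1) and (C.2). Subdivide it, and add disjoint links to obtain a network $G$ with exactly $p$ nodes. The added links have eigenvalues $\pm1$, where every function $F$ in Lemma A.2 vanishes. The lemma therefore also holds for $G$.

Apply Lemma A.1 with $q=3$ and $k^*=\lfloor\log_3N\rfloor$. Let $x_1,\dots,x_J$ be the zeros of $T_J$. The Lagrange polynomials at these points are
$$\ell_j=J^{-1}\Big\{1+2\sum_{t=1}^{J-1}T_t(x_j)T_t\Big\},\qquad j=1,\dots,J.$$
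Their Chebyshev coefficients are bounded by $2/J$. Under $\pi^{-1}d\theta$, they are orthogonal with squared norm $1/J$. The classical bound on the Lebesgue constant gives $\sum_j|\ell_j|\le1+(2/\pi)\log J$ on $[-1,1]$. For $\omega\in\{0,1\}^J$, define
$$h_\omega(x)=\Psi_k\{T_L(x)\}\sum_{j=1}^J\omega_j\ell_j(x),\qquad\Sigma_\omega=\mathbf I+\delta h_\omega(\mathbf A).$$

By Lemma A.1 and Lemma A.2(b), condition (A.4) holds with $\gamma=c\delta^2$. If $\|\omega-\omega'\|_1=1$, Lemma A.2(a) gives
$$|\Sigma_\omega-\Sigma_{\omega'}|_{\max}\le\frac{C\delta(\log p)^{16}}{J\sqrt N}\le\frac{C\delta(\log p)^{16}}{\sqrt{pJ}}.$$
By Lemma 3.2 and Assouad's lemma, the minimax risk is thus at least $c\delta^2$, provided that all $\Sigma_\omega$ belong to the parameter space and
$$\delta^2\le\frac{c\,pJ}{m^2(\log p)^{33}}.\tag{A.9}$$

*Proof of Theorem 3.3.* By Lemma A.1 and Bernstein's inequality for trigonometric polynomials, the $j$th derivative of $h_\omega(\cos\theta)$ is bounded by $C(kL)^j\log p$ for $j\le\sigma$. By (A.5), all $\Sigma_\omega$ belong to $\mathcal C_s(G)$ if $\delta^2\le cJ^{-2s}(\log p)^{-2s-2}$. Take
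$$J=\lceil(m^2/p)^{1/(2s+1)}\rceil,\qquad\delta^2=c_0(m^2/p)^{-2s/(2s+1)}(\log p)^{-K}.$$
Then $J\le2p^{1/(2s+1)}=o(p)$. Both the membership requirement and (A.9) hold for small $c_0$. ∎

*Proof of Theorem 4.2(b).* Take $\chi=1$ and $J=\lfloor d/(3\log p)\rfloor$, so that $1\le J=o(p)$. The degree of $h_\omega$ is at most $(2k+5)J\le3J\log p\le d$. By Lemma A.2(c), $\|h_\omega(\mathbf A)\|\le C\log p$. Take
$$\delta^2=c_0\min(1,dp/m^2)(\log p)^{-34}.$$
For small $c_0$, all $\Sigma_\omega$ belong to $\mathcal P_d(G)$ and (A.9) holds. ∎

### A.6. Proof of Theorem 3.4

Put $b=\lfloor\sqrt m\rfloor$. By Theorem 2 of Lipton and Tarjan (1980), one can delete at most $Cp/\sqrt b$ nodes from a planar network so that every remaining component has at most $b$ nodes. Regard these components and the individual deleted nodes as blocks. Let $\mathbf A'$ be obtained from $\mathbf A$ by setting the rows and columns of the deleted nodes to zero. It is block diagonal, and $\|\mathbf A'\|\le1$.

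Draw $b$ nodes independently and uniformly, and survey their blocks. This uses at most $m$ nodes. Let $\widehat t_k$ be the average, over the $b$ draws, of $|B|^{-1}\mathbf Y_B^\top T_k(\mathbf A'_{BB})\mathbf Y_B$, where $B$ is the block drawn. Each term has conditional mean $p^{-1}\mathbf Y^\top T_k(\mathbf A')\mathbf Y$ and is bounded in absolute value by $\|\mathbf Y_B\|^2/|B|$. Hence
$$\operatorname{var}(\widehat t_k)\le12/b+8/p.$$

By telescoping, the range of $T_k(\mathbf A)-T_k(\mathbf A')$ lies in the sum of the ranges of $\mathbf A^j(\mathbf A-\mathbf A')$ over $j<k$. This difference therefore has rank at most $Ckp/\sqrt b$, and its operator norm is at most two. The bias of $\widehat t_k$ is thus at most $Ck/\sqrt b$.

Use these $\widehat t_k$ in (2.2). By (A.1), the risk is at most $(d+1)^{-2s}+C(d+1)^{3/2}m^{-1/4}$. Taking $d+1=\lceil m^{1/(8s+6)}\rceil$ completes the proof. ∎

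### A.7. Proof of Corollary 5.1

For the upper bound, run the design independently on each copy, and average the statistics $\widehat\gamma(\mathbf H)$ or $\widehat\mu_k$. Their variances are divided by $n$. Appendix A.1 then applies with $d+1=\lceil(nm^2/p)^{1/(2s+1)}\rceil$ or $d=\lfloor\{\log_3(nm)\}/4\rfloor$, respectively.

For the lower bounds, regard the copies as one Gaussian vector of dimension $np$, surveyed at $nm$ coordinates with $m$ in each copy. Its covariance matrix is block diagonal. Lemma 3.2 therefore gives
$$\mathrm{KL}\le Cnm^2|\Sigma-\Sigma'|_{\max}^2\min\{nm,\log(np)\},$$
and $\log(np)\le(s+1)\log p$.

In the proof of Theorem 3.2, replace $m$ by $nm$ in $k^*$, replace $m^2$ by $nm^2$ in $\delta^2$, and use $n^2m^3\le(nm)^3$. In the proof of Theorem 3.3, replace $m^2$ by $nm^2$. The resulting $J$ is at most $2p^{(s+1)/(2s+1)}=o(p)$, as the construction requires. ∎
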